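\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\tP}{\widetilde{\mathbb{P}}}
\newcommand{\hZ}{\widehat{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\al}{\mathrm{al}}
\newcommand{\tw}{\mathrm{tw}}

\begin{document}

\begin{center}
{\large\bf THE OPTIMAL LIKELIHOOD-FREE PARTICLE FILTER\\[2pt]
AND THE LIMITS OF TWISTING}
\end{center}
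\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}\small
\noindent{\it Abstract:}
We consider hidden Markov models in which each time step is available only through its own simulator, and we determine how accurately any algorithm can estimate the normalising constant without bias. For every model with $n$ observations, the infimum of relative variance times expected number of simulator calls is $L_n^2$, where $L_n$ is an explicit length associated with the optimal twist. Under stationarity and mixing, $L_n/n$ tends to a constant $\kappa$. Our main theorem then treats the regime of particle marginal Metropolis--Hastings (PMMH). With at most $bn^2$ calls, the noise of every non-negative unbiased estimate is asymptotically at least as large, in the convex order, as lognormal noise with log-variance $\kappa^2/b$. A stratified particle filter that tunes itself from the simulators attains this law, and so gives PMMH the highest possible limiting acceptance rate. We also identify the best change of measure on the alive particle filter that can be run without the observation density. It removes at most a fraction $\bar a$ of the log-variance, where $\bar a$ is the largest probability that a simulation is accepted, and it can be worse than the optimum by an arbitrary factor.
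\end{quotation}

\section{Introduction}

In a hidden Markov model (HMM), an unobserved Markov process emits one noisy observation at each time. Often the observations are easy to simulate although their density cannot be evaluated. Approximate Bayesian computation (ABC) then replaces the marginal likelihood by the probability $Z$ that a simulated sequence stays close to the data. A non-negative unbiased estimate of $Z$ can be used within particle marginal Metropolis--Hastings (PMMH) \cite{ADH}, whose efficiency depends on the noise in that estimate \cite{AV}.

The alive particle filter \cite{JLYZ,LO} provides such an estimate by simulating, at each time, until $N$ pseudo-observations have been accepted. To reduce its variance, Persing and Jasra \cite{PJ} applied the twisting of Whiteley and Lee \cite{WL}, which is a change of measure on the whole particle system. The ideal twist keeps the relative variance bounded in the number $n$ of observations. However, it changes the law of the pseudo-observations, and its density involves the acceptance probabilities that we set out to estimate. This leaves two questions. How much can twisting achieve if the simulator really is a black box? What is the best that any method can achieve?

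We answer both, with exact constants. Theorem~\ref{th:fixed} finds the optimal product of cost and variance for an arbitrary model. Theorem~\ref{th:main}, our main result, finds the optimal \emph{law} of the noise when the budget is of order $n^2$, as it is in PMMH. Its lower bound applies to all unbiased algorithms, including those that revisit earlier times or are tuned with knowledge of the true model. Its upper bound is attained by a filter that has no such knowledge. Theorem~\ref{th:twist} finds the optimal law among changes of measure on the alive filter. When acceptance is rare, it is almost the law of the untwisted filter.

The closest earlier results concern particular families of algorithms. B\'erard, Del Moral and Doucet \cite{BDD} proved the lognormal limit for standard particle filters. Optimal weights for auxiliary particle filters are derived in \cite{DMO}, and optimal ABC proposals in \cite{FP}. Twisting by rejection sampling is studied in \cite{BDL}, and the tuning of alive filters in \cite{SGL}. Recent lower bounds treat waste-free samplers \cite{LCV} and myopic filters \cite{Gol}. The allocation rule in our filter is Neyman's. Its use in a particle system comes from the weighted ensemble literature \cite{Ar,WAS}, where it is optimised within that family of methods, and adaptive versions for a single integral appear in \cite{EJ}. Our lower bounds use the least favourable perturbations behind Wolfowitz's inequality \cite{Wo} and H\'ajek's convolution theorem \cite{Ha}. To our knowledge, no particle filter was previously known to have the optimal noise law among all unbiased algorithms.

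Two conventions fix the scope of the results. Only simulator calls are charged. Also, the simulators for different times are separate black boxes, so an algorithm must remain unbiased if they are perturbed separately. Standard, alive and twisted particle filters have this property. Methods that rely on one simulator being shared by all observations, as in \cite{LTZ}, do not.

Sections 2 and 3 introduce the notation and the models, and Section 4 reviews the alive filter and its twists. Section 5 gives the new algorithm. Section 6 states the optimality results, Section 7 applies them to PMMH, and Section 8 concludes. All proofs are in the appendix.

\section{Notation and definitions}

Let $E$ be a standard Borel space and let $E_\dagger=E\cup\{\dagger\}$, where $\dagger$ marks a rejected simulation. For a measure $\pi$, a kernel $Q$ and a function $f$, we use the usual notation $\pi(f)$, $\pi Q$ and $Qf$. The supremum norm is $\|f\|$, and $\Rightarrow$ denotes convergence in law. Fix increasingly fine measurable partitions $\cP_j$ of $E$, with at most $2^j$ cells, that generate its $\sigma$-field. For a standard normal variable $G$, put
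\[
W_\sigma=\exp(\sigma G-\sigma^2/2).
\]

The \emph{simulators} are Markov kernels $Q=(Q_1,\dots,Q_n)$ from $E$ to $E_\dagger$. They determine a normalising constant $Z=Z(Q)$, defined in Section 3.

\begin{definition}
An \emph{algorithm} is a randomised procedure that makes calls $(t,x)$, each chosen in the light of all earlier answers. A call returns a fresh draw from $Q_t(x,\cdot)$. After $T$ calls the algorithm stops and returns $\hZ\ge0$. Simulators $Q'$ are \emph{near} $Q$ if
\[
\tfrac12 Q_t(x,\cdot)\le Q'_t(x,\cdot)\le\tfrac32Q_t(x,\cdot)\quad\text{for all }t,x.
\]
The algorithm is \emph{unbiased near $Q$} if, when run on any such $Q'$, it stops almost surely and its output has mean $Z(Q')$.
\end{definition}

We write $\PP$, $\E$ and $\V$ for probability, expectation and variance over a run on $Q$. The \emph{noise} is $W=\hZ/Z$. The size-biased law $\tP$ is defined by $d\tP=W\,d\PP$, with expectation $\tE$.

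\section{Hidden Markov models}

Let $\mu$ be a known law on $E$ and let $F_1,\dots,F_n$ be known Markov kernels on $E$, extended by $F_t(\dagger,\cdot)=0$. Consider the killed chain
\[
X_1\sim\mu,\qquad V_t\sim Q_t(X_t,\cdot),\qquad X_{t+1}\sim F_t(V_t,\cdot)\quad\text{if }V_t\neq\dagger .
\]
The normalising constant $Z$ is the probability that $V_t\ne\dagger$ for all $t\le n$. We assume $Z>0$.

\subsection{Intractable likelihood densities}

Take an HMM with transition kernel $f$, observation kernels $g_t$ and data $y_{1:n}$. If $f$ is tractable, let $F_t=f$. A call $(t,x)$ simulates $U\sim g_t(\cdot\mid x)$, and returns $x$ if $U\in B_\epsilon(y_t)$ and $\dagger$ otherwise. Then $Z$ is the ABC marginal likelihood of \cite{JLYZ,PJ}, up to a known factor. If $f$ can only be simulated, we include the transition in $Q_t$ and let $F_t$ be the identity. The proofs of our lower bounds are unchanged if a call also reveals $U$.

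\subsection{The length of the optimal twist}

Put $K_t=Q_tF_t$ and $K_{s:t}=K_s\cdots K_{t-1}$, with $K_{t:t}$ the identity. Define
\[
\gamma_t=\mu K_{1:t},\qquad \eta_t=\gamma_t/\gamma_t(1),\qquad
\beta_t=K_{t:n+1}1,\qquad h_t=F_t\beta_{t+1}.
\]
Then $h_t(\dagger)=0$, $Q_th_t=\beta_t$ and $\gamma_t(\beta_t)=Z$. Let $\E^s$ denote expectation for the chain conditioned to survive, which is the smoothing law. Under it, $X_t$ has law $\gamma_t(dx)\beta_t(x)/Z$, and $V_t$ is drawn from the twisted kernel $Q_t(x,dv)h_t(v)/\beta_t(x)$. The $\chi^2$-divergence of this kernel from $Q_t(x,\cdot)$ is
\[
\chi_t(x)^2=\frac{Q_t(h_t^2)(x)}{\beta_t(x)^2}-1,
\]
with $\chi_t=0$ where $\beta_t=0$. The \emph{length} of the optimal twist is
\begin{equation}\label{eq:L}
L_n=\E^s\Big[\sum_{t=1}^n\chi_t(X_t)\Big]
=\frac1Z\sum_{t=1}^n\gamma_t\Big(\sqrt{Q_t(h_t^2)-\beta_t^2}\Big).
\end{equation}
For an ABC model with tractable $f$ and acceptance probabilities $a_t(x)=g_t(B_\epsilon(y_t)\mid x)$, we have $\chi_t^2=(1-a_t)/a_t$ along the smoothed path.

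We also need a version of \eqref{eq:L} for partitions. For $A\subseteq E$, let
\begin{equation}\label{eq:w}
w(A;\pi,Q_t,h)=\frac{\big\{\pi(A)\,\pi(\I_AQ_t(h^2))-\pi(\I_AQ_th)^2\big\}^{1/2}}{\pi Q_t(h)},
\qquad w_t(A)=w(A;\eta_t,Q_t,h_t).
\end{equation}
This is unchanged if $\pi$ or $h$ is multiplied by a constant. The square root of the determinant is superadditive on positive semidefinite $2\times2$ matrices, so $\sum_{A\in\cP_j}w_t(A)$ decreases in $j$. By martingale convergence,
\begin{equation}\label{eq:refine}
\sum_{A\in\cP_j}w_t(A)\downarrow\E^s[\chi_t(X_t)]\qquad\text{as }j\to\infty .
\end{equation}

\section{Brief review of sequential Monte Carlo}

The filters below start from $\pi_1=\mu$. At time $t$ they construct a random probability measure $\xi_t$ on $E_\dagger$ whose mean, given the past, is $\pi_tQ_t$. They then set
\begin{equation}\label{eq:rec}
\widehat p_t=\xi_t(E),\qquad \pi_{t+1}=\xi_tF_t/\widehat p_t,\qquad \hZ=\prod_{t=1}^n\widehat p_t ,
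\end{equation}
with $\pi_{t+1}=\mu$ if $\widehat p_t=0$. For $\Gamma_t=\widehat p_1\cdots\widehat p_{t-1}\pi_t$, the conditional mean of $\Gamma_{t+1}$ is $\Gamma_tK_t$. Hence $\Gamma_t(\beta_t)$ is a martingale that runs from $Z$ to $\hZ$, and $\hZ$ is unbiased.

\subsection{Alive particle filters}

Fix $N\ge2$. At time $t$, the alive filter draws inputs $x_1,x_2,\dots$ independently from $\pi_t$ and obtains answers $V_i\sim Q_t(x_i,\cdot)$. It stops at the index $T_t$ of the $N$th answer other than $\dagger$, and takes
\[
\xi_t=\frac1{T_t-1}\sum_{i<T_t}\delta_{V_i}.
\]
Given $T_t$, the first $T_t-1$ pairs $(x_i,V_i)$ are exchangeable. So $\xi_t$ has the same mean as $\delta_{V_1}$, as required.

\subsection{Twisted particle filters}

The \emph{record} of a run is the list of all its calls and answers.

\begin{definition}
A \emph{likelihood-free twist} of the alive filter is an algorithm whose record, possibly after reordering, has a density $R>0$ with respect to the record of the alive filter. The function $R$ must be the same for all simulators near $Q$. The output is the alive estimate computed from the record, divided by $R$.
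\end{definition}

Such a twist is unbiased near $Q$. The changes of measure in \cite{PJ} are built from additive functionals. When the twisting functions $\psi_t>0$ depend only on the input, their density is
\begin{equation}\label{eq:add}
R=\prod_{t=1}^n\frac{1}{T_t-1}\sum_{i<T_t}\frac{\psi_t(x_i)}{\pi_t(\psi_t)} .
\end{equation}
This is a likelihood-free twist: draw the first input from $\pi_t(dx)\psi_t(x)/\pi_t(\psi_t)$, continue as usual, and move the first call to a uniform position among the first $T_t-1$. The ideal twist uses $h_t(V_i)/\pi_tQ_t(h_t)$ in place of $\psi_t(x_i)/\pi_t(\psi_t)$. It has zero variance, but its density depends on $Q$.

\section{Stratified sequential Monte Carlo}

Algorithm~\ref{alg} uses the optimal twist only to decide where to simulate. Its \emph{main run} is a stratified filter that makes $M_{t,A}$ calls from each cell $A$ at time $t$. A pilot run estimates the numbers $w_t(A)$ from short pieces of the chain. The pilot obtains the second moment $Q_t(h_t^2)$ by continuing one answer twice.

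\begin{algorithm}[H]
The budget is $B=\lfloor bn^2\rfloor$. Set $j=\lceil\log\log n\rceil$, $l=j^2$, $m=\lceil\sqrt n\,\rceil$ and $B'=B-nm(3l+1)-n2^j$. We take $n$ large enough that $B'>0$. Cells $A$ range over $\cP_j$.
\begin{itemize}
\item Step 1 (pilot): For each $t$, perform $m$ independent trials. Start the killed chain from $\mu$ at time $\max(1,t-l)$ and run it until it dies or produces $V_t$. If $V_t\neq\dagger$, run two independent continuations from $V_t$ through time $\min(n,t+l)$.

Let $q_0(A)$ be the fraction of trials that reach $X_t\in A$. Let $q_1(A)$ be the fraction in which, in addition, $V_t\ne\dagger$ and the first continuation survives. Let $q_2(A)$ be the fraction in which the second also survives. Set
\[
\widehat w_t(A)=\frac{\{q_0(A)q_2(A)-q_1(A)^2\}_+^{1/2}}{\sum_{A'}q_1(A')},
\]
or zero if the denominator vanishes.
\item Step 2 (allocation): Set
\[
M_{t,A}=\bigg\lceil B'\,\frac{\widehat w_t(A)+4^{-j}}{\sum_{s,A'}\{\widehat w_s(A')+4^{-j}\}}\bigg\rceil .
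\]
\item Step 3 (main run): For $t=1,\dots,n$ and each $A$ with $\pi_t(A)>0$, draw $M_{t,A}$ independent inputs from $\pi_t(\cdot\mid A)$ and obtain answers $V_{A,i}$. Apply \eqref{eq:rec} with
\[
\xi_t=\sum_A\frac{\pi_t(A)}{M_{t,A}}\sum_{i=1}^{M_{t,A}}\delta_{V_{A,i}} .
\]
\end{itemize}
\caption{\label{alg}Self-tuning stratified particle filter}
\end{algorithm}

The algorithm makes at most $B$ calls. It is unbiased for every $Q$, because it is unbiased given the pilot. It requires the cell probabilities of the known laws $\mu$ and $F_t(v,\cdot)$, and samples from these laws conditioned on a cell.

\section{Optimal estimates and optimal changes of measure}

Our first result needs no assumptions on the model or the data.

\begin{theorem}\label{th:fixed}
Over all algorithms that are unbiased near $Q$ and have $\V[W]$ and $\E[T]$ finite,
\[
\inf\ \V[W]\,\E[T]=L_n^2 .
\]
The infimum is unchanged if unbiasedness is required for all simulators.
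\end{theorem}

We approach this infimum by letting the noise tend to zero. PMMH works with noise of order one and large $n$. For that regime we use assumptions of the kind made in \cite{PJ,WL}.

\begin{itemize}
\item[{\bf(B1)}] There is an invertible, ergodic, measure-preserving shift $z$ on a probability space $(\Omega,\mathcal F,\mathbf P)$, and $Q_t=Q^{z^t\omega}$ and $F_t=F^{z^t\omega}$ for kernels that depend measurably on $\omega$.
\item[{\bf(B2)}] There are a probability measure $\nu$ and constants $c,\bar a\in(0,1)$ such that, for all $\omega$, $t$ and $x$,
\[
c\,\nu\le K_t(x,\cdot)\le c^{-1}\nu,\qquad Q_t(x,E)\le\bar a .
\]
\end{itemize}

Here $\omega$ contains the data, which need not come from the model. As the distances to both ends of the time interval grow, $\eta_t$ and the rescaled $h_t$ approach stationary limits $\eta^{z^t\omega}$ and $h^{z^t\omega}$; see Section~\ref{s:stab}. These correspond to the eigenmeasure and eigenfunction of \cite{WL}. Suppress $\omega$, normalise $h$ by $\eta Q(h)=1$, and put $p=\eta Q(E)$ and $v=Q(h^2)-(Qh)^2$. With $\mathbf E$ denoting the average over $\omega$, define
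\begin{equation}\label{eq:kappa}
\kappa=\mathbf E[\eta(\sqrt v)],\qquad
\kappa_\tw^2=\mathbf E[1/p]\;\mathbf E[p\,\eta(v)],\qquad
\kappa_\al^2=\mathbf E[1/p]\;\mathbf E[p\,\{\eta Q(h^2)-1\}].
\end{equation}
These constants are positive and finite, and $L_n/n\to\kappa$. All the limits below are as $n\to\infty$ and hold for $\mathbf P$-almost every $\omega$. The exceptional set does not depend on the algorithm.

\begin{theorem}\label{th:main}
Assume (B1) and (B2). Let $b>0$ and $\sigma^2=\kappa^2/b$.
\begin{enumerate}
\item For each $n$, take any algorithm that is unbiased near $Q$ and makes at most $bn^2$ calls. Then, for every convex $f:[0,\infty)\to\mathbb R$,
\[
\liminf\E[f(W)]\ge\E[f(W_\sigma)] .
\]
\item For Algorithm~\ref{alg}, $\log W\Rightarrow\cN(-\sigma^2/2,\sigma^2)$, and $\E[f(W)]\to\E[f(W_\sigma)]$ for every Lipschitz $f$.
\end{enumerate}
\end{theorem}

Part 1 has no regularity or moment condition. Unbiasedness and the budget alone exclude superefficiency, even at a single model. Algorithm~\ref{alg} can return zero, with probability tending to zero. For an estimate that cannot die out, return $(1-1/n)\hZ+\hZ'/n$, where $\hZ'$ comes from the alive filter with $N=2$. This adds $O(n)$ expected calls and changes $W$ by at most $2/n$ in $L^1$.

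The next theorem solves the same problem for changes of measure.

\begin{theorem}\label{th:twist}
Assume (B1) and (B2), and let $N/n\to\alpha\in(0,\infty)$. Put $b=\alpha\mathbf E[1/p]$, $\sigma_\al^2=\kappa_\al^2/b$ and $\sigma_\tw^2=\kappa_\tw^2/b$.
\begin{enumerate}
\item For the alive filter, $T/n^2\to b$ in probability and $W\Rightarrow W_{\sigma_\al}$.
\item For any sequence of likelihood-free twists and every convex $f:[0,\infty)\to\mathbb R$,
\[
\liminf\E[f(W)]\ge\E[f(W_{\sigma_\tw})].
\]
The twist \eqref{eq:add} with $\psi_t=\beta_t$ satisfies $W\Rightarrow W_{\sigma_\tw}$.
\item We have $\kappa\le\kappa_\tw\le\kappa_\al$ and $\kappa_\tw^2\ge(1-\bar a)\kappa_\al^2$. For each $\bar a$, the ratio $\kappa_\tw/\kappa$ is unbounded over models that satisfy (B1) and (B2) for some $c$.
\end{enumerate}
\end{theorem}

Thus the additive form used in \cite{PJ} is the best possible change of measure. Yet if no simulation is accepted with probability above $1\%$, it saves at most $1\%$ of the work, even with a perfect twisting function. This does not conflict with the gains reported in \cite{PJ}, where the tolerances are wide.

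The aim of \cite{PJ} was a variance growth rate of zero at fixed $N$. No likelihood-free twist achieves it.

\begin{prop}\label{pr:growth}
Assume (B1) and (B2). If a sequence of algorithms is unbiased near $Q$ and $\E[WT]=O(n)$, then
\[
\liminf\frac1n\log\E[W^2]>0 .
\]
This covers all such algorithms with a budget of $O(n)$ calls, and all likelihood-free twists of the alive filter with fixed $N$.
\end{prop}

\section{Particle marginal Metropolis--Hastings}

Now let the model depend on a parameter $\theta\in\mathbb R^d$. At stationarity, PMMH has a current value $\theta$ drawn from the posterior and a proposed value $\theta'$. Let $\varrho$ be the Metropolis--Hastings ratio computed with the exact normalising constants. The acceptance rate is
\[
\mathcal A_n=\E[\,W\wedge\varrho W'\,],
\]
where $W$ and $W'$ are the noises of independent runs at $\theta$ and $\theta'$, and the expectation also averages over $(\theta,\theta')$. We add a continuity assumption.

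\begin{itemize}
\item[{\bf(B3)}] Assumption (B1) holds at $\theta_*$, and (B2) holds uniformly near $\theta_*$. As $\theta\to\theta_*$, the kernels $Q_t$ and $F_t$ have densities with respect to their values at $\theta_*$ that tend to one uniformly.
\end{itemize}

\begin{corollary}\label{co:pmmh}
Assume (B3), and suppose that $(\theta,\theta')\to(\theta_*,\theta_*)$ in probability. Put $s^2=2\kappa(\theta_*)^2/b$, and let $\Phi$ be the standard normal distribution function. If the estimate at each parameter value is unbiased near its simulators and uses at most $bn^2$ calls, then
\[
\mathcal A_n\le\E\Big[\Phi\Big(\frac{\log\varrho}{s}-\frac s2\Big)
+\varrho\,\Phi\Big(-\frac{\log\varrho}{s}-\frac s2\Big)\Big]+o(1).
\]
Equality holds, up to $o(1)$, for PMMH based on Algorithm~\ref{alg}.
\end{corollary}

\section{Discussion}

When the observation density is a black box, the optimal twist cannot be applied, but its length determines the cost of the problem. Changes of measure gain little because they must account for every simulation, including the rejected ones. Their size-biased law is that of the alive filter, so a useful twist has to place its calls almost exactly where the alive filter does. Algorithm~\ref{alg} is free to move the calls.

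The pilot was chosen to make the proof short, and we make no claim about its efficiency for moderate $n$. Theorem~\ref{th:main} uses a fixed cap on the number of calls, whereas Theorem~\ref{th:fixed} charges their expectation. Assumption (B2) excludes most non-compact models, and we have not shown that the lognormal bound can be attained without it.

\appendix
\section{Proofs of the results in Sections 6 and 7}

\subsection{Perturbing the simulators}

All the lower bounds for general algorithms rest on one identity. Let $\varphi_t(x,v)$ satisfy $|\varphi_t|\le H$ and $\int Q_t(x,dv)\varphi_t(x,v)=0$. If the $i$th call is $(t,x)$ and its answer is $V$, write $\varphi_{(i)}=\varphi_t(x,V)$. For $|\varepsilon|\le1/(2H)$, put
\[
S=\sum_{i\le T}\varphi_{(i)},\qquad \Lambda_\varepsilon=\prod_{i\le T}(1+\varepsilon\varphi_{(i)}).
\]
Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$,
\begin{equation}\label{eq:log}
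\log\Lambda_\varepsilon\ge\varepsilon S-\varepsilon^2H^2T .
\end{equation}

\begin{lemma}\label{le:id}
For an algorithm that is unbiased near $Q$,
\begin{equation}\label{eq:id}
\E[\Lambda_\varepsilon]=1,\qquad
\tE[\Lambda_\varepsilon]=\E^s\Big[\prod_{t=1}^n\{1+\varepsilon\varphi_t(X_t,V_t)\}\Big].
\end{equation}
If also $\tE[|S|+\sqrt T]<\infty$, then $\tE[S]=\sum_t\E^s[\varphi_t(X_t,V_t)]$.
\end{lemma}

\begin{proof}
The simulators $Q'_t(x,dv)=Q_t(x,dv)\{1+\varepsilon\varphi_t(x,v)\}$ are near $Q$. The density of a run on $Q'$ with respect to a run on $Q$ is $\Lambda_\varepsilon$. This gives the first identity, and both sides of the second equal $Z(Q')/Z(Q)$.

We have $\Lambda_\varepsilon\ge0$ and $\Lambda_\varepsilon\ge1+\log\Lambda_\varepsilon$. With \eqref{eq:log}, these give
\[
\Lambda_\varepsilon-1-\varepsilon S\ge-\min(\varepsilon^2H^2T,\,1+|\varepsilon S|)\ge-|\varepsilon|(H\sqrt T+|S|).
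\]
By Fatou's lemma, $\liminf_{\varepsilon\to0}\tE[\Lambda_\varepsilon-1-\varepsilon S]/|\varepsilon|\ge0$. The right side of \eqref{eq:id} is a polynomial in $\varepsilon$. Using both signs of $\varepsilon$ shows that its derivative at zero is $\tE[S]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fixed}]
For $\delta>0$, take
\begin{equation}\label{eq:phi}
\varphi_t(x,v)=\frac{h_t(v)/\beta_t(x)-1}{\chi_t(x)}
\end{equation}
when $x\in E_{t,\delta}=\{\beta_t\ge\delta,\ \chi_t\ge\delta\}$, and $\varphi_t=0$ otherwise. These functions are bounded and centred, with conditional variance at most one. Wald's identities give $\E[S]=0$ and $\E[S^2]\le\E[T]$. By Cauchy--Schwarz, $\tE[|S|+\sqrt T]<\infty$. Lemma~\ref{le:id} now gives
\[
\sum_t\E^s[(\chi_t\I_{E_{t,\delta}})(X_t)]=\E[(W-1)S]\le(\V[W]\,\E[T])^{1/2}.
\]
Letting $\delta\to0$ proves the lower bound.

For the upper bound, fix $j$ and use the main run of Algorithm~\ref{alg} with $M_{t,A}=\lceil\lambda(w_t(A)+\delta)\rceil$. This is unbiased for all simulators. Summing the variances of the increments of $\Gamma_t(\beta_t)$ gives
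\[
\V[W]=\sum_{t,A}\frac{\E\big[\Gamma_t(A)\Gamma_t(\I_AQ_t(h_t^2))-\Gamma_t(\I_A\beta_t)^2\big]}{Z^2M_{t,A}} .
\]
The measures $\Gamma_t$ have mass at most one. For bounded $f$, the same calculation for the martingale $\Gamma_s(K_{s:t}f)$, $s\le t$, shows that $\Gamma_t(f)\to\gamma_t(f)$ in $L^2$ as $\lambda\to\infty$. So the numerators tend to $Z^2w_t(A)^2$, and
\[
\limsup_{\lambda\to\infty}\V[W]\,\E[T]\le\sum_{t,A}w_t(A)\;\sum_{t,A}\{w_t(A)+\delta\}.
\]
Let $\delta\to0$ and then $j\to\infty$, and apply \eqref{eq:refine}.
\end{proof}

\subsection{Stability}\label{s:stab}

From now on we assume (B1) and (B2). The letter $C$ denotes constants that depend only on $c$, $\bar a$, $b$ and $\alpha$. Assumption (B2) gives
\begin{equation}\label{eq:bds}
Q_t(x,E)\ge c,\qquad \sup K_{s:t}1\le c^{-2}\inf K_{s:t}1,\qquad \|h_t\|\le c^{-3}\inf\beta_t .
\end{equation}
As $h_t(\dagger)=0$, Cauchy--Schwarz gives
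\begin{equation}\label{eq:cs}
\beta_t^2\le\bar a\,Q_t(h_t^2).
\end{equation}
Hence $1/\bar a-1\le\chi_t^2\le C$, and \eqref{eq:phi} is bounded without truncation.

The image of each $K_t$ has diameter at most $4\log(1/c)$ in Hilbert's projective metric. Birkhoff's contraction theorem \cite{Bi,LO} therefore provides $\rho<1$, depending only on $c$, with the following property.

\begin{itemize}
\item[(S)] Let $s<t$. For any probability measures $\pi$ and $\pi'$, the measures $\pi K_{s:t}$ and $\pi'K_{s:t}$ are proportional up to a factor within $\exp(\pm C\rho^{t-s})$. The same holds for $K_{s:t}f$ and $K_{s:t}f'$, for any bounded positive functions $f$ and $f'$.
\end{itemize}

By (S), the normalised $\mu K_{-m:0}$ and $F_0K_{1:m}1$ converge as $m\to\infty$. Their limits define $\eta^\omega$ and $h^\omega$. For $t\ge2$, $\eta_t$ agrees with $\eta^{z^t\omega}$ up to a factor $\exp(\pm C\rho^t)$. Likewise $h_t$ is proportional to $h^{z^t\omega}$ up to a factor $\exp(\pm C\rho^{n-t})$.

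Suppose that $\pi$ is a probability measure and $\|h\|\le C\pi Q_t(h)$. If $\pi$, $Q_t$ and $h$ are changed by factors within $\exp(\pm e)$, with $e\le C$, then the square of \eqref{eq:w} changes by at most $Ce\,\pi(A)^2$. Hence
\begin{equation}\label{eq:pert}
w(A;\pi,Q_t,h)\ \text{ changes by at most }\ C\sqrt e\,\pi(A).
\end{equation}

The next lemma is the only place where (B1) is used.

\begin{lemma}\label{le:erg}
For almost every $\omega$, we have $L_n/n\to\kappa$, and $n^{-1}\sum_t\sum_{A\in\cP_{j_n}}w_t(A)\to\kappa$ whenever $j_n\to\infty$. The three other $\mathbf E$-averages in \eqref{eq:kappa} are the limits of the corresponding time averages formed from $\eta_t$, $Q_t$ and $h_t/\eta_t(\beta_t)$.
\end{lemma}

\begin{proof}
Replace $\eta_t$ and $h_t$ by their stationary versions. By (S) and \eqref{eq:pert}, this changes each sum over $t$ by at most $C$, uniformly in the partition. The ergodic theorem then gives all the claims except the one involving $j_n$. For fixed $j$, it gives a limit $\kappa_j$ for $n^{-1}\sum_t\sum_{A\in\cP_j}w_t(A)$. The stationary version of \eqref{eq:refine} and bounded convergence show that $\kappa_j\downarrow\kappa$. Once $j_n\ge j$, the average for $\cP_{j_n}$ lies between $L_n/n$ and the average for $\cP_j$.
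\end{proof}

\subsection{The lower bound in the convex order}

We will find a statistic that is asymptotically normal under both $\PP$ and $\tP$. The following lemma converts this into a bound on the noise.

\begin{lemma}\label{le:cx}
Let $W\ge0$ have mean one for each $n$, and let $\sigma>0$. Suppose that for each real $x$ there are events $U_n$ with $\limsup\PP(U_n)\le1-\Phi(x)$ and $\tP(U_n)\to1-\Phi(x-\sigma)$. Then $\liminf\E[f(W)]\ge\E[f(W_\sigma)]$ for every convex $f:[0,\infty)\to\mathbb R$.
\end{lemma}

\begin{proof}
For $\lambda>0$, we have $\E[W\wedge\lambda]\le\tP(U_n^c)+\lambda\PP(U_n)$. Choose $x$ so that $\exp(\sigma x-\sigma^2/2)=\lambda$. Then
\begin{equation}\label{eq:hockey}
\limsup\E[W\wedge\lambda]\le\Phi(x-\sigma)+\lambda\{1-\Phi(x)\}=\E[W_\sigma\wedge\lambda].
\end{equation}
Both means are one, so the claim holds for affine functions and for $(w-\lambda)_+$. It therefore holds for convex piecewise linear functions. Approximate $f$ from below by an increasing sequence of these.
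\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}, part 1]
By adding unused calls, we may assume that $T=B=\lfloor bn^2\rfloor$. Take $\varphi_t$ as in \eqref{eq:phi}, with bound $H\ge1$. Every $\varphi_{(i)}$ has conditional mean zero and conditional variance one under $\PP$. So $\Delta=S/\sqrt B\Rightarrow\cN(0,1)$ under $\PP$, by the martingale central limit theorem \cite[Corollary 3.1]{HH}. We show that $\Delta\Rightarrow\cN(\sigma,1)$ under $\tP$. Lemma~\ref{le:cx}, with $U_n=\{\Delta>x\}$, then completes the proof.

Under the smoothing law, the transition kernel of $X_t$ is at least $c^2\nu(dx')\beta_{t+1}(x')/\nu(\beta_{t+1})$. Covariances of bounded functions thus decay geometrically. The variables $\varphi_t(X_t,V_t)-\chi_t(X_t)$ are bounded martingale differences. Hence $\sum_t\varphi_t(X_t,V_t)$ has mean $L_n$ and variance $O(n)$. Fix a real $u$ and take $\varepsilon=u/\sqrt B$. The product on the right of \eqref{eq:id} is bounded uniformly in $n$, and its logarithm is $\varepsilon\sum_t\varphi_t(X_t,V_t)+O(1/n)$. Since $L_n/\sqrt B\to\sigma$,
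\begin{equation}\label{eq:lap}
\tE[\Lambda_{u/\sqrt B}]\to e^{u\sigma}.
\end{equation}

Next let $J=B^{-1}\sum_i\varphi_{(i)}^2$, so that $0\le J\le H^2$. Apply \eqref{eq:log} and \eqref{eq:id} to the centred functions $\varphi_t^2-1$, with $\varepsilon=\pm1/n$. For large $n$ this gives
\[
\tE\big[\exp\{\pm B(J-1)/n\}\big]\le\exp(H^2+H^4b).
\]
As $B/n\to\infty$, it follows that $J\to1$ in $\tP$-probability.

Finally,
\[
\Lambda_{u/\sqrt B}=\exp\{u\Delta-u^2J/2+O(B^{-1/2})\},
\]
with a deterministic bound on the error. Since $J$ is bounded, \eqref{eq:lap} at $2u$ shows that $e^{u\Delta}$ is bounded in $L^2(\tP)$. We may therefore replace $J$ by $1$ in \eqref{eq:lap}. This gives $\tE[e^{u\Delta}]\to\exp(u\sigma+u^2/2)$ for every real $u$, and so $\Delta\Rightarrow\cN(\sigma,1)$ under $\tP$.
\end{proof}

\subsection{Attaining the bound}

The next lemma applies both to Algorithm~\ref{alg} and to the alive filter. It uses the standard decomposition into local errors \cite{DM,BDD}. For a filter of the form \eqref{eq:rec}, let $\E_t$ denote expectation given everything before step $t$, and put
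\[
D_t=\frac{\xi_t(h_t)}{\pi_t(\beta_t)}-1 .
\]
These are bounded martingale differences. As $\xi_t(h_t)=\widehat p_t\,\pi_{t+1}(\beta_{t+1})$, we have $W=\prod_t(1+D_t)$.

\begin{lemma}\label{le:clt}
Suppose that $\E_t[|\xi_t(f)-\pi_tQ_t(f)|^4]^{1/4}\le\delta_n\|f\|$ for all $t$ and all bounded $f$, where $\delta_n=n^{-1/2+o(1)}$. Then
\begin{equation}\label{eq:unif}
\E|\pi_t(f)-\eta_t(f)|\le C\delta_n\|f\|.
\end{equation}
If also $\sum_t\E_t[D_t^2]\to\sigma^2$ in probability, then $\sum_tD_t\Rightarrow\cN(0,\sigma^2)$ and $\log W=\sum_tD_t-\sigma^2/2+o_\PP(1)$.
\end{lemma}

\begin{proof}
Let $\bar p_s=\pi_sQ_s(E)\ge c$ and $\pi'=\pi_sK_s/\bar p_s$. Whether or not $\widehat p_s=0$,
\[
\bar p_s\{\pi_{s+1}(f)-\pi'(f)\}=(\xi_s-\pi_sQ_s)(F_sf)-\pi_{s+1}(f)(\widehat p_s-\bar p_s).
\]
Hence $\E_s|\pi_{s+1}(f)-\pi'(f)|\le C\delta_n\|f\|$. For $s<t$, write $K=K_{s+1:t}$ and $\Pi(\pi)=\pi K/\pi K(1)$. Then
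\[
\Pi(\pi_{s+1})(f)-\Pi(\pi')(f)=\frac{(\pi_{s+1}-\pi')(g)}{\pi_{s+1}(K1)},\qquad g=Kf-\Pi(\pi')(f)\,K1 .
\]
The function $g$ is determined before step $s$, and $\|g\|\le C\rho^{t-s}\|f\|\,\|K1\|$ by (S). By \eqref{eq:bds}, the displayed difference has $L^1$ norm at most $C\rho^{t-s}\delta_n\|f\|$. These differences sum over $s<t$ to $\pi_t(f)-\eta_t(f)$, which proves \eqref{eq:unif}.

Next, $\sum_t\E[D_t^4]\le Cn\delta_n^4\to0$. This verifies the Lindeberg condition of the martingale central limit theorem. It also gives $\max_t|D_t|\to0$ and $\sum_t(D_t^2-\E_t[D_t^2])\to0$ in probability. Expanding $\log(1+D_t)$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}, part 2]
Consider the pilot for time $t$. Put $\pi^\circ=\mu K_{\max(1,t-l):t}$ and $h^\circ=F_tK_{t+1:\min(n,t+l)+1}1$. The fractions $q_0(A)$, $q_1(A)$ and $q_2(A)$ have means
\[
\pi^\circ(A),\qquad\pi^\circ(\I_AQ_th^\circ),\qquad\pi^\circ(\I_AQ_t((h^\circ)^2)).
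\]
By Hoeffding's inequality, all the fractions, for all $t$, are within $n^{-1/8}$ of their means, except with probability at most $6n2^j\exp(-2n^{1/4})$. This tends to zero. Condition on any pilot outcome for which these bounds hold; the estimates below are uniform over such outcomes.

Since $\pi^\circ Q_t(h^\circ)\ge c^{2l+1}=n^{-o(1)}$, the estimate $\widehat w_t(A)$ is within $n^{-1/16+o(1)}$ of $w(A;\pi^\circ,Q_t,h^\circ)$. By (S) and \eqref{eq:pert}, the latter is within $C\rho^{l/2}$ of $w_t(A)$. Both errors are $o(4^{-j})$. We have $B'\sim bn^2$ and $\sum_A4^{-j}\le2^{-j}$. Lemma~\ref{le:erg} therefore gives, uniformly in $t$ and $A$,
\begin{equation}\label{eq:M}
M_{t,A}=\{1+o(1)\}\,\frac{bn}{\kappa}\,\{w_t(A)+4^{-j}\}\ge n^{1-o(1)} .
\end{equation}

The variable $\xi_t(f)$ is a convex combination of averages of independent terms. So Lemma~\ref{le:clt} applies with $\delta_n=C(\min M_{t,A})^{-1/2}$. Moreover,
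\[
\sum_t\E_t[D_t^2]=\sum_{t,A}\frac{w(A;\pi_t,Q_t,h_t)^2}{M_{t,A}} .
\]
By \eqref{eq:bds} and \eqref{eq:unif}, replacing $\pi_t$ by $\eta_t$ changes this sum by at most $Cn2^j\delta_n/\min M_{t,A}$ in $L^1$, which tends to zero. Also $w-4^{-j}\le w^2/(w+4^{-j})\le w$ for $w\ge0$. Hence \eqref{eq:M} and Lemma~\ref{le:erg} give
\[
\sum_{t,A}\frac{w_t(A)^2}{M_{t,A}}\to\frac{\kappa^2}{b}.
\]
Lemma~\ref{le:clt} now yields $W\Rightarrow W_\sigma$. Both variables are non-negative with mean one, so $W$ is uniformly integrable. This gives the claim for Lipschitz $f$.
\end{proof}

\subsection{Changes of measure on the alive filter}

\begin{proof}[Proof of Theorem~\ref{th:twist}]
In this proof $\PP$, $\tP$ and $W$ refer to the untwisted alive filter. Rescale each pair $(h_t,\beta_t)$ so that $\eta_t(\beta_t)=1$, which does not change $D_t$. Put $p_t=\eta_tQ_t(E)$ and $\bar p_t=\pi_tQ_t(E)$.

\emph{Part 1.} Condition on the past before step $t$. Let $f(x,v)$ be bounded and centred under $\pi_t(dx)Q_t(x,dv)$, and put $\Sigma(f)=\sum_{i\le T_t}f(x_i,V_i)$. The variable $T_t$ is a sum of $N$ independent geometric variables with parameter $\bar p_t\ge c$. So $\|T_t-N/\bar p_t\|_4\le C\sqrt N$, and Burkholder's inequality gives $\|\Sigma(f)\|_4\le C\sqrt N\|f\|$. As $T_t\ge N$, Lemma~\ref{le:clt} applies with $\delta_n=C/\sqrt N$. The same bounds give
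\begin{equation}\label{eq:lin}
\frac1{T_t-1}\sum_{i<T_t}f(x_i,V_i)=\frac{\bar p_t}N\Sigma(f)+e_t,\qquad \E_t[e_t]=0,\quad \E_t[e_t^2]\le\frac{C\|f\|^2}{N^2}.
\end{equation}
For two such functions, Wald's identity gives
\begin{equation}\label{eq:wald}
\E_t[\Sigma(f)\Sigma(f')]=\frac N{\bar p_t}\int\pi_t(dx)Q_t(x,dv)\,f(x,v)f'(x,v).
\end{equation}

Now take $\varphi_t(x,v)=p_t\{h_t(v)-\beta_t(x)\}$, and define
\[
S_t=\frac{\Sigma(\varphi_t)}N,\qquad
D'_t=\frac1{T_t-1}\sum_{i<T_t}\frac{\beta_t(x_i)}{\pi_t(\beta_t)}-1,\qquad
S_*=\sum_tS_t,\qquad D_*=\sum_tD'_t .
\]
By \eqref{eq:unif} and \eqref{eq:lin}, the martingale differences $D_t-D'_t-S_t$ have second moments $O(N^{-3/2})$. Their sum thus tends to zero in $L^2$. The function $\varphi_t$ is orthogonal to every function of $x$. So \eqref{eq:unif}, \eqref{eq:lin}, \eqref{eq:wald} and Lemma~\ref{le:erg} give, in probability,
\[
\sum_t\E_t[S_t^2]\to\sigma_\tw^2,\qquad
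\sum_t\E_t[(D'_t)^2]\to\sigma_\al^2-\sigma_\tw^2,\qquad
\sum_t\E_t[S_tD'_t]\to0 .
\]
All the fourth moments are $O(N^{-2})$. Hence $(S_*,D_*)$ converges to a pair of independent centred normal variables with these variances. Lemma~\ref{le:clt} gives
\begin{equation}\label{eq:logW}
\log W=S_*+D_*-\sigma_\al^2/2+o_\PP(1).
\end{equation}
Since $\E_t[T_t]=N/\bar p_t$ and the conditional variance of $T_t$ is $O(N)$, we also have $T/n^2\to b$.

\emph{Part 2.} Let $I$ be the sum, over all calls $(t,x)$ in the record, of $N^{-2}\int Q_t(x,dv)\varphi_t(x,v)^2$. The contribution of step $t$ has conditional mean $\E_t[S_t^2]$ and second moment $O(N^{-2})$. So $I\to\sigma_\tw^2$ in $\PP$-probability. By \eqref{eq:logW} and Le Cam's first and third lemmas \cite[Chapter 6]{vdV}, $\tP$ is contiguous to $\PP$, and $S_*\Rightarrow\cN(\sigma_\tw^2,\sigma_\tw^2)$ under $\tP$. Choose $\zeta_n\to0$ slowly enough that $\tP(|I-\sigma_\tw^2|\le\zeta_n)\to1$, and put
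\[
U_n=\{S_*>\sigma_\tw x,\ |I-\sigma_\tw^2|\le\zeta_n\}.
\]
Then $\tP(U_n)\to1-\Phi(x-\sigma_\tw)$.

A likelihood-free twist has record law $\PP^R=R\,\PP$ and noise $W/R$. Its size-biased law is therefore the same $\tP$. The statistics $S_*$ and $I$ do not depend on the order of the record, so we may add up their terms in the order in which the twist makes its calls. In that order, the partial sums of $S_*$ form a martingale with increments $O(1/N)$. Its predictable variation is the corresponding partial sum of $I$. By \eqref{eq:bds} and \eqref{eq:cs}, each call adds between $1/(CN^2)$ and $C/N^2$ to this variation.

Extend the run indefinitely by unused calls, and let $S^\circ$ be the value of the martingale when its variation first reaches $\sigma_\tw^2$. The martingale central limit theorem gives $S^\circ\Rightarrow\cN(0,\sigma_\tw^2)$. By Doob's inequality, the oscillation of the martingale while its variation is within $\zeta_n$ of $\sigma_\tw^2$ tends to zero in probability. Hence $\limsup\PP^R(U_n)\le1-\Phi(x)$, and Lemma~\ref{le:cx} proves the lower bound.

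For $\psi_t=\beta_t$, the density \eqref{eq:add} is $R=\prod_t(1+D'_t)$. As in Lemma~\ref{le:clt},
\[
\log R=D_*-(\sigma_\al^2-\sigma_\tw^2)/2+o_\PP(1).
\]
So $\PP^R$ is contiguous to $\PP$, and \eqref{eq:logW} shows that $\log(W/R)-S_*\to-\sigma_\tw^2/2$ in $\PP^R$-probability. The limits of $S_*$ and $D_*$ are independent, so Le Cam's third lemma gives $S_*\Rightarrow\cN(0,\sigma_\tw^2)$ under $\PP^R$.

\emph{Part 3.} Jensen's inequality and Cauchy--Schwarz give $\kappa\le\mathbf E[\sqrt{\eta(v)}]\le\kappa_\tw$. The law of total variance gives $\eta(v)\le\eta Q(h^2)-1$, so $\kappa_\tw\le\kappa_\al$. As in \eqref{eq:cs}, $v\ge(1-\bar a)Q(h^2)$, so $\kappa_\tw^2\ge(1-\bar a)\kappa_\al^2$.

For the last claim, take an ABC model whose latent states are independent, and equal to $1$ with probability $\delta$ and to $0$ otherwise. Let the acceptance probabilities be $a(1)=\bar a$ and $a(0)=\bar a\delta^2$. Then $h=\I_E/p$ and $\bar a\delta\le p\le2\bar a\delta$. It follows that $\kappa\le2\delta\sqrt{\bar a}/p\le2/\sqrt{\bar a}$, while $\kappa_\al^2=(1-p)/p$. Hence $\kappa_\tw^2/\kappa^2\ge(1-\bar a)^2/(8\delta)$.
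\end{proof}

\subsection{The remaining statements}

\begin{proof}[Proof of Proposition~\ref{pr:growth}]
Suppose that $\tE[T]\le b'n$, and take $\varphi_t$ as in \eqref{eq:phi}. By Lemma~\ref{le:id}, $\tE[S]=L_n$ and $\tE[\Lambda_\varepsilon/W]\le1$. Jensen's inequality and \eqref{eq:log} give
\[
\log\E[W^2]=\log\tE[W]\ge\tE[\log W]\ge\tE[\log\Lambda_\varepsilon]\ge\varepsilon L_n-\varepsilon^2H^2b'n .
\]
Divide by $n$ and choose a small fixed $\varepsilon>0$.

A likelihood-free twist has the same $\tE[T]$ as the alive filter. For the latter, $1+D_t\le c^{-3}$ and $\E_t[T_t]\le N/c$. Since $W=\prod_t(1+D_t)$, we get $\tE[T_t]\le c^{-4}N$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:pmmh}]
Let $\theta_n\to\theta_*$ and fix $m$. By (S) and (B3), for $m<t\le n-m$ the quantities $\eta_t$ and $h_t$ at $\theta_n$ are proportional to those at $\theta_*$ up to factors $\exp(\pm(C\rho^m+o(1)))$. Using \eqref{eq:pert} and letting $m\to\infty$, we see that Lemma~\ref{le:erg} holds along $\theta_n$, with the constants of $\theta_*$. The rest of the proof of Theorem~\ref{th:main} used only (B2). So that theorem holds along every such sequence, with $\sigma=\kappa(\theta_*)/\sqrt b$.

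The functions $\lambda\mapsto\E[W\wedge\lambda]$ are non-decreasing, $1$-Lipschitz and at most one, and $\E[W_\sigma\wedge\lambda]\to1$ as $\lambda\to\infty$. So \eqref{eq:hockey} is uniform in $\lambda$. Choose neighbourhoods that shrink to $\theta_*$ and contain both $\theta$ and $\theta'$ with probability tending to one. On them,
\[
\E[W\wedge\lambda]\le\E[W_\sigma\wedge\lambda]+\zeta_n\quad\text{for all }\lambda,\qquad\zeta_n\to0 .
\]
Given $(\theta,\theta')$, replace $W$ and then $W'$ by independent copies $W_\sigma$ and $W_\sigma'$. This gives
\[
\E[W\wedge\varrho W']\le\E[W_\sigma\wedge\varrho W'_\sigma]+(1+\varrho)\zeta_n .
\]
After size-biasing by $W_\sigma$, the variable $\log(W'_\sigma/W_\sigma)$ is $\cN(-s^2/2,s^2)$. Hence the first term on the right is the bracket in the corollary. Now average over $(\theta,\theta')$ and use $\E[\varrho]\le1$. For Algorithm~\ref{alg}, part 2 of Theorem~\ref{th:main} gives the reverse inequalities in the same way.
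\end{proof}

\begin{thebibliography}{99}\small

\bibitem{ADH} C. Andrieu, A. Doucet and R. Holenstein. Particle Markov chain Monte Carlo methods. \emph{J. R. Stat. Soc. B}, 72:269--342, 2010.

\bibitem{AV} C. Andrieu and M. Vihola. Establishing some order amongst exact approximations of MCMCs. \emph{Ann. Appl. Probab.}, 26:2661--2696, 2016.

\bibitem{Ar} D. Aristoff. Analysis and optimization of weighted ensemble sampling. \emph{ESAIM Math. Model. Numer. Anal.}, 52:1219--1238, 2018.

\bibitem{BDD} J. B\'erard, P. Del Moral and A. Doucet. A lognormal central limit theorem for particle approximations of normalizing constants. \emph{Electron. J. Probab.}, 19(94), 2014.

\bibitem{Bi} G. Birkhoff. Extensions of Jentzsch's theorem. \emph{Trans. Amer. Math. Soc.}, 85:219--227, 1957.

\bibitem{BDL} J. J. Bon, C. Drovandi and A. Lee. Monte Carlo twisting for particle filters. arXiv:2208.04288, 2022.

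\bibitem{DM} P. Del Moral. \emph{Feynman--Kac Formulae}. Springer, New York, 2004.

\bibitem{DMO} R. Douc, E. Moulines and J. Olsson. Optimality of the auxiliary particle filter. \emph{Probab. Math. Statist.}, 29:1--28, 2009.

\bibitem{EJ} P. \'Etor\'e and B. Jourdain. Adaptive optimal allocation in stratified sampling methods. \emph{Methodol. Comput. Appl. Probab.}, 12:335--360, 2010.

\bibitem{FP} P. Fearnhead and D. Prangle. Constructing summary statistics for approximate Bayesian computation: semi-automatic approximate Bayesian computation. \emph{J. R. Stat. Soc. B}, 74:419--474, 2012.

\bibitem{Gol} N. Golowich, F. Chen, D. Rohatgi, R. Singhal, C. Domingo-Enrich, D. J. Foster and A. Krishnamurthy. Reject, resample, repeat: understanding parallel reasoning in language model inference. arXiv:2603.07887, 2026.

\bibitem{Ha} J. H\'ajek. A characterization of limiting distributions of regular estimates. \emph{Z. Wahrsch. Verw. Gebiete}, 14:323--330, 1970.

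\bibitem{HH} P. Hall and C. C. Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, New York, 1980.

\bibitem{JLYZ} A. Jasra, A. Lee, C. Yau and X. Zhang. The alive particle filter. arXiv:1304.0151, 2013.

\bibitem{LCV} Y. Le Fay, N. Chopin and M. Vihola. On the complexity of standard and waste-free SMC samplers. arXiv:2604.03352, 2026.

\bibitem{LO} F. Le Gland and N. Oudjane. Stability and uniform approximation of nonlinear filters using the Hilbert metric and application to particle filters. \emph{Ann. Appl. Probab.}, 14:144--187, 2004.

\bibitem{LTZ} A. Lee, S. Tiberi and G. Zanella. Unbiased approximations of products of expectations. \emph{Biometrika}, 106:708--715, 2019.

\bibitem{PJ} A. Persing and A. Jasra. Twisting the alive particle filter. arXiv:1308.4462, 2013.

\bibitem{SGL} C. Sherlock, A. Golightly and A. Lee. Robust, partially alive particle Metropolis--Hastings via the Frankenfilter. arXiv:2601.23173, 2026.

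\bibitem{vdV} A. W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem{WAS} R. J. Webber, D. Aristoff and G. Simpson. A splitting method to reduce MCMC variance. arXiv:2011.13899, 2020.

\bibitem{WL} N. Whiteley and A. Lee. Twisted particle filters. \emph{Ann. Statist.}, 42:115--141, 2014.

\bibitem{Wo} J. Wolfowitz. The efficiency of sequential estimates and Wald's equation for sequential processes. \emph{Ann. Math. Statist.}, 18:215--230, 1947.

\end{thebibliography}

\end{document}
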